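# Singularities of the conductance distribution in disordered mesoscopic wires

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine where and how the conductance distribution $F(g)$ of a disordered wire fails to be analytic. The wire is described by the Dorokhov–Mello–Pereyra–Kumar equation with ballistic initial condition, in any of the three invariant classes $\beta=1,2,4$. For every length $L>0$ and every number $N$ of channels, the singular points are exactly the integers $0\le k\le N$. This includes the thick-wire limit $N\to\infty$ at fixed $L/\xi$, where $\xi$ is the localization length. In a thick wire $F$ is infinitely differentiable, and at $g=k+\varepsilon$ it departs from its analytic continuation by $\pm\exp[-(1+o(1))\,\xi^2\ln^3(1/\varepsilon)/(48\beta L^2)]$ as $\varepsilon\downarrow0$. Thus the discontinuous derivative predicted near $g=1$ does not occur in this model, while an essential singularity survives at every non-negative integer, even in the metallic regime. We also show that, for non-integer $g_0$, the rate at which the probability of $g>g_0$ decays with $L$ is an explicit staircase function of $g_0$.

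## 1. Introduction

The conductance $g$ of a phase-coherent conductor fluctuates from sample to sample. When it is of order unity, the whole distribution $F(g)$ is needed to describe it [1]. For chaotic cavities random matrix theory gives $F$ exactly [2, 3]. The explicit formulas of Kumar and Pandey [3] for the orthogonal, unitary and symplectic classes share a feature: new terms switch on at integer values of $g$, through step functions $\Theta(g-k)$. Forrester and Kumar [4] established this structure for cavities with any number $N$ of channels, and found the power of $g-k$ with which each term starts. These powers grow with $N$. One may therefore ask whether anything remains of the singularities in a conductor with infinitely many channels.

The basic conductor of this kind is the thick disordered wire, described by the $N\to\infty$ limit of the Dorokhov–Mello–Pereyra–Kumar (DMPK) equation [5]. Muttalib and Wölfle [6] found that its distribution becomes a one-sided log-normal, cut off near $g=1$, between the metallic and insulating regimes. Simulations show an apparent kink at the same place at the Anderson transition [7]. From an approximate treatment of the wire, Muttalib, Wölfle, García-Martín and Gopar [8, 9] predicted a discontinuous derivative in the insulating regime, at a point near $g=1$ which moves with the disorder. They also noted that keeping only two transmission eigenvalues gives instead an essential singularity at $g=1$.

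To our knowledge the true behaviour has not been established for any $\beta$. The joint probability density (JPD) of transmission eigenvalues is determinantal for $\beta=2$ [10, 11]. For that class Wang and Wolfs [12] have recently proved limit theorems for the local statistics and for the variance of $g$. For $\beta=1,4$ the JPD is known as an integral of spherical functions [13]. These results do not decide a question of analyticity, which requires exponentially precise estimates that are uniform in $N$.

Our aim is to settle the question for all three $\beta$ and all lengths. We show that the step-function structure of the cavity holds exactly in the wire and survives as $N\to\infty$, with the powers replaced by essential singularities whose leading exponent we compute. In the thick wire there is no kink, the singular points do not move, and they are not confined to the insulating regime.

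Section 2 defines the model and expands $F$ in step functions for finite $N$. Section 3 states the results and section 4 proves them. Section 5 contains a summary. Two lemmas on the JPD are proved in the appendices.

## 2. Step-Function Expansion of Conductance Distribution

Write the transmission eigenvalues as $T_j=1/(1+\lambda_j)$, so that $g=\sum_{j=1}^NT_j$. The symmetric JPD $P(\lambda;t)$ on $(0,\infty)^N$ obeys the DMPK equation [1, 5]

$$
\frac{\partial P}{\partial t}=\sum_{j=1}^N\frac{\partial}{\partial\lambda_j}\Big[\lambda_j(1+\lambda_j)|\Delta|^\beta\frac{\partial}{\partial\lambda_j}\frac{P}{|\Delta|^\beta}\Big],\qquad t=\frac{2L}{\xi}. \tag{1}
$$

Here $\Delta(\lambda)$ is the Vandermonde determinant, $\xi=(\beta N+2-\beta)l$, and $l$ is the mean free path. Equation (1) is the radial heat equation on a non-compact symmetric space of rank $N$ [13]. Its ballistic solution is the heat kernel started at $\lambda=0$.

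Inside probabilities we order the eigenvalues as $T_1\ge T_2\ge\cdots$. We use the notation

$$
\rho_j=1+\beta(j-1),\qquad d_k=\sum_{j=1}^k\rho_j=k+\frac{\beta k(k-1)}2 .
$$

The letters $C,c$ denote positive constants which may change from line to line. Unless written as $C_N$, they never depend on $N$.

Our tool is a Laplace representation of the JPD. It is a matrix identity of Bougerol's type [14–16], and we prove the form we need in appendix B.

**Lemma 1.** *For $t>0$ there is a positive symmetric measure $m$ on $[0,\infty)^N$ such that*

$$
P(\lambda;t)=|\Delta(\lambda)|^\beta p(\lambda),\qquad p(\lambda)=\int e^{-w\cdot\lambda}\,m(dw). \tag{2}
$$

*The integral converges whenever all $\mathrm{Re}\,\lambda_j>-1$. Let $\nu_z$ be the measure $|\Delta|^\beta p\,d\lambda$ on $(-z,\infty)^N$. For $0<z<z'<1$ and every symmetric Borel set $E$,*

$$
\nu_z(E)\le C\,\mathrm{Prob}(\lambda-z\in E)^{1-z/z'}, \tag{3}
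$$

*where $z$ is subtracted from each coordinate and $C=C(z,z',t,\beta)$.*

Thus $p$ continues holomorphically to the unphysical region $T_j>1$. It is positive and decreasing in each real variable, and $|p(\lambda)|\le p(\mathrm{Re}\,\lambda)$.

For $0\le k\le N$ split the indices into $I=\{1,\dots,k\}$ and $J=\{k+1,\dots,N\}$, and put

$$
Q(\lambda_I,\lambda_J)=p(\lambda)\prod_{i\in I,\,j\in J}(\lambda_j-\lambda_i)^\beta .
$$

The product carries no absolute value. Define a signed measure on $(k,\infty)$ by

$$
F_k(g)=\binom Nk\int_{(-1,0)^k}\!\!d\lambda_I\int_{(-1,\infty)^{N-k}}\!\!d\lambda_J\;\delta\Big(g-\sum_jT_j\Big)|\Delta(\lambda_I)|^\beta|\Delta(\lambda_J)|^\beta\,Q . \tag{4}
$$

If $g\le G$, where $G\ge1$, then at most $G$ of the $\lambda_j$ are negative and all are at least $-1+1/G$. By (3), the total variation of $F_k$ on $[0,G]$ is therefore bounded uniformly in $N$.

We claim that

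$$
F(g)=\sum_{k=0}^N(-1)^{d_k}\,\Theta(g-k)\,F_k(g). \tag{5}
$$

This is the inclusion–exclusion used for cavities in [4]. Take a configuration with $n$ negative coordinates and let $q=(-1)^\beta$. Summing the sign of $Q$ over the choices of $k$ of these coordinates as $\lambda_I$ gives the Gaussian binomial coefficient $\binom nk_q$. Relative to $|\Delta|^\beta p$, the configuration thus has total weight

$$
\sum_{k=0}^n(-1)^kq^{k(k-1)/2}\binom nk_q=\prod_{i=0}^{n-1}(1-q^i)
$$

on the right of (5). This is 1 for $n=0$ and 0 otherwise, which proves the claim.

## 3. Exact Results for Conductance Distribution

Throughout, $\beta\in\{1,2,4\}$ and the initial condition is ballistic. By $N=\infty$ we mean the limit in distribution as $N\to\infty$ at fixed $t$. Its existence is proved in section 4.3.

### 3.1. Position of the singularities

**Theorem 1.** *Let $t>0$ and $1\le N\le\infty$. The conductance has a density of the form (5), in which each $F_k$ is real-analytic on the whole of $(k,\infty)$. The points at which $F$ is not real-analytic are exactly the integers $k$ with $0\le k\le N$.*

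In particular, $F$ on $(k-1,k)$ continues analytically through $g=k$. Just above $k$, the true density differs from this continuation by $(-1)^{d_k}F_k$.

### 3.2. Nature of the singularities

**Theorem 2.** *Let $t>0$. For $N=\infty$ the density $F$ is infinitely differentiable on $\mathbb R$. For every integer $k\ge0$, $F_k(k+\varepsilon)$ is positive for small $\varepsilon>0$, and*

$$
\lim_{\varepsilon\downarrow0}\frac{\ln F_k(k+\varepsilon)}{\ln^3(1/\varepsilon)}=-\frac1{12\beta t^2}=-\frac{\xi^2}{48\beta L^2}. \tag{6}
$$

*For finite $N$ and $1\le k<N$ one has instead*

$$
\lim_{\varepsilon\downarrow0}\frac{\ln F_k(k+\varepsilon)}{\ln^2(1/\varepsilon)}=-\frac{N-k}{4t}. \tag{7}
$$

The constant in (6) is the same at every integer. The case $k=0$ is the far tail of $F$ at small conductance, which is therefore thinner than log-normal. The signs $(-1)^{d_k}$ alternate for $\beta=2,4$ and follow the pattern $+,-,-,+,+,\dots$ for $\beta=1$. At $g=1$ the density falls below its continuation in all three classes.

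### 3.3. Large $L$ results

Although the thick-wire density is smooth at each fixed length, the integers become sharp thresholds in a long wire.

**Theorem 3.** *Let $1\le N\le\infty$, let $k$ be an integer with $1\le k\le N$, and let $k-1<g_0<k$. Then*

$$
\lim_{t\to\infty}\frac1t\ln\mathrm{Prob}(g>g_0)=-\frac14\sum_{j=1}^k\rho_j^2 . \tag{8}
$$

For $\beta=2$ the probability is $\exp[-k(4k^2-1)L/6\xi]$ to exponential accuracy. The cut-off at $g=1$ found in [6] is the first of a sequence of such steps.

## 4. Conductance Distribution for Arbitrary Number of Channels

### 4.1. Uniform estimates

Let $r_\Lambda$ be the sum of those $T_j$ which are smaller than $1/\Lambda$, and write $u_+=\max(u,0)$. The following estimates are proved in appendix C.

**Lemma 2.**

*(a) At fixed $t$, the conductance is stochastically increasing in $N$.*

*(b) Fix $t_0>0$. There is $a>0$ such that, uniformly in $t\ge t_0$ and for each fixed $\kappa>0$,*

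$$
\mathrm{Prob}(T_n\ge e^{-an})\le Ce^{-cn^3},\qquad \mathrm{Prob}(r_\Lambda>\kappa)\le Ce^{-c\Lambda^3}. \tag{9}
$$

*Also $\langle e^{g^2}\rangle$ and each moment of $\sum_jT_j^\eta$, for fixed $\eta>0$, are bounded uniformly in $N$ and $t\ge t_0$.*

*(c) For $0\le k<N$ and $Y>0$,*

$$
\mathrm{Prob}(T_{k+1}\le e^{-Y})\le\exp\Big[\frac{kY^2}{2t}-\frac1{4t}\sum_{j=1}^N(Y-\rho_jt)_+^2\Big]. \tag{10}
$$

*At fixed $N$ and $t$ this probability is also at most $\exp[-(N-k)Y^2/4t+O(Y)]$ as $Y\to\infty$.*

*(d) Fix $k\ge0$, $0<\eta<1$ and $0<\tau<t$. There are constants $C$ and $\Lambda_0$ such that, for all $N\ge k$ and $Y>0$,*

$$
\mathrm{Prob}\Big(\sum_{j>k}T_j\le\tfrac12e^{-Y},\ \lambda_k\le\Lambda_0\Big)\ge\tfrac12\exp\Big(-\frac{\tau|h|^2}4-3|h|\sqrt\tau\Big), \tag{11}
$$

*where $h_j=\big((Y+C)/\tau-(1-\eta)\rho_j\big)_+$ for $k<j\le N$, and $h_j=0$ for $j\le k$. For $k=0$ the condition on $\lambda_k$ is omitted.*

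*(e) For fixed $k\ge1$, all $N\ge k$ and all $t\ge1$,*

$$
\mathrm{Prob}(T_k\ge1/t)\le Ct^{d_k/2}\exp\Big(-\frac t4\sum_{j=1}^k\rho_j^2\Big). \tag{12}
$$

### 4.2. Analyticity of the terms

We use the Fourier–Bros–Iagolnitzer criterion [17]. A real, finite, compactly supported measure $u$ has a real-analytic density near $g_0$ if

$$
\Big|\int e^{-isg-s(g-g_1)^2}u(dg)\Big|\le Ce^{-cs} \tag{13}
$$

for all $s\ge1$ and all $g_1$ in a neighbourhood of $g_0$.

Fix $k$ and $g_0>k$. Put $\kappa=\frac14\min(1,g_0-k)$ and $G=g_0+3$, and let $|g_1-g_0|<\kappa$. Take a smooth $\psi$ with $0\le\psi\le1$, equal to 1 for $g\le G-1$ and to 0 for $g\ge G$. We prove (13) for $u=\psi F_k$, with constants independent of $N$.

**The contour.** The idea is to move into the complex plane only the channels with $T_j$ of order $s^{-1/2}$ or larger. On $g\le G$ there are $O(\sqrt s)$ of them, whatever $N$ is.

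Fix a smooth $\varphi$ with $0\le\varphi(y)\le y$, such that $\varphi(y)=y$ on $[0,1]$ and $\varphi(y)=0$ for $y\ge2$. With $\Lambda=\sqrt s$, $y_j=1+\lambda_j$ and $0\le\omega\le1/G$, set

$$
\zeta_j=\lambda_j+i\omega b_j,\qquad b_j=\begin{cases}-\lambda_j,&j\in I,\\ \Lambda\varphi(y_j/\Lambda),&j\in J.\end{cases}
$$

Insert (4) into (13). On each sector with a fixed ordering of $\lambda_I$ and of $\lambda_J$, the integrand is $\psi(g)\Phi(\lambda)$ with $\Phi$ holomorphic. Direct differentiation gives

$$
\frac{\partial}{\partial\omega}\Big[\Phi(\zeta)\prod_l(1+i\omega b_l')\Big]=i\sum_j\frac{\partial}{\partial\lambda_j}\Big[b_j\,\Phi(\zeta)\prod_{l\ne j}(1+i\omega b_l')\Big]. \tag{14}
$$

Multiply by $\psi(g)$, still evaluated at the real $\lambda$, and integrate by parts over $\lambda_j<R$ with $R>2\Lambda$. There are no boundary terms, for three reasons:

- $\Phi(\zeta)$ vanishes when two variables of the same group coincide;
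- $b_j=0$ at $\lambda_j=0$ for $j\in I$, and at $\lambda_j=R$ for $j\in J$;
- $\psi$ vanishes near $\lambda_j=-1$.

Hence the original integral equals the deformed one plus an error supported on $G-1\le g\le G$. The error is an integral over intermediate values of $\omega$. Its integrand is bounded by the modulus of $\Phi(\zeta)\prod_l(1+i\omega b_l')$ times $C\sum_jb_jT_j^2\le CG^2$. The bounds below do not depend on $R$, so we may let $R\to\infty$.

**The exponential.** On $g\le G$ we have $\omega b_j\le y_j$. Moreover $b_jT_j^2\ge T_j-1$ for $j\in I$, and $b_jT_j^2=T_j$ for $j\in J$ with $T_j\ge1/\Lambda$. Therefore

$$
|g(\zeta)-g|\le\omega G^2,\qquad -\mathrm{Im}\,g(\zeta)\ge\frac\omega2\sum_jb_jT_j^2\ge\frac\omega2(g-k-r_\Lambda)_+ .
$$

It follows that

$$
\big|e^{-isg(\zeta)-s(g(\zeta)-g_1)^2}\big|\le e^{C\omega^2s}\times\begin{cases}e^{-\kappa^2s/2},&|g-g_1|\ge\kappa,\\ e^{-\omega\kappa s/2},&|g-g_1|<\kappa,\ r_\Lambda\le\kappa,\\ 1,&r_\Lambda>\kappa.\end{cases} \tag{15}
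$$

The error term falls under the first case.

**The weight.** For $i,j\in J$ with $y_i<y_j$, let $q_{ij}=(b_i-b_j)/(\lambda_i-\lambda_j)$. It vanishes unless $\Lambda T_i\ge1/2$. It is bounded by the Lipschitz constant of $\varphi$, and also by $4\Lambda T_j$ when $y_j\ge4\Lambda$. Hence $q_{ij}^2\le C\Lambda^2T_iT_j$. Likewise $b_j'^2$ and $(b_j/y_j)^2$ are at most $C\Lambda^2T_j^2$. Since $|1+i\omega q|\le e^{\omega^2q^2/2}$ for real $q$,

$$
\Big|\frac{\Delta(\zeta_J)}{\Delta(\lambda_J)}\Big|^\beta\prod_{j\in J}|1+i\omega b_j'|\,\Big|\frac{1+\zeta_j}{y_j}\Big|^{\beta k}\le e^{C\omega^2\Lambda^2g^2}. \tag{16}
$$

The Vandermonde and Jacobian factors of the group $I$ are bounded by a constant.

To bound $Q$, take any $\mu\in K^k$, where $K=(-1+\frac1{4G},-1+\frac1{2G})$. For $i\in I$ and $j\in J$ we have $|1+\zeta_i|\le1$ and $T_j\le G$, so

$$
|\zeta_j-\zeta_i|\le|1+\zeta_j|\,e^{T_j},\qquad \lambda_j-\mu_i\ge y_je^{-T_j}.
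$$

Also $|p(\zeta)|\le p(\lambda)\le p(\mu,\lambda_J)$, because $\mu_i<\lambda_i$. Apart from the exponential (15), the deformed integrand is therefore at most

$$
Ce^{C\omega^2s}\binom Nk|\Delta(\lambda_J)|^\beta\,Q(\mu,\lambda_J).
$$

Average this over $\mu\in K^k$ with weight $|\Delta(\mu)|^\beta$, and integrate over $\lambda_I$, which ranges over a set of volume at most 1. The result is bounded by $Ce^{C\omega^2s}$ times the measure $\nu_z$, with $z=1-1/4G$, restricted to configurations with exactly $k$ coordinates in $K$. This absorbs the factor $\binom Nk$. Replacing $\lambda_I$ by $\mu$ does not change $r_\Lambda$.

By (3), $\nu_z$ has bounded mass. The shift $\lambda\to\lambda-z$ multiplies each physical $T_j$ by a number between 1 and $1/(1-z)$. So (3) and (9) give $\nu_z(r_\Lambda>\kappa)\le Ce^{-cs^{3/2}}$. Altogether, the left side of (13) is at most

$$
Ce^{C\omega^2s}\big(e^{-\kappa^2s/2}+e^{-\omega\kappa s/2}+e^{-cs^{3/2}}\big),
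$$

with constants independent of $\omega$. A sufficiently small fixed $\omega>0$ gives (13). Thus $F_k$ is real-analytic on $(k,\infty)$ for every finite $N$.

### 4.3. The thick-wire limit

By Lemma 2(a) and (b), $g$ converges in distribution as $N\to\infty$. We first show that the limit has a smooth density.

Apply (14) to $\langle e^{-isg}\rangle$ on the physical region $(0,\infty)^N$, without the cut-off $\psi$. This time take

$$
b_j=\Lambda\varphi(\lambda_j/\Lambda),\qquad\Lambda=s^{1/4},\qquad\omega=s^{-1/2}.
$$

There are again no boundary terms, since $b_j=0$ at $\lambda_j=0$. The argument for (16), together with $|p(\zeta)|\le p(\lambda)$, gives

$$
|\langle e^{-isg}\rangle|\le\big\langle\exp\big(Cs^{-1/2}g^2+s\,\mathrm{Im}\,g(\zeta)\big)\big\rangle .
$$

Always $\mathrm{Im}\,g(\zeta)\le0$. If some $\lambda_j$ lies in $[1,\Lambda]$, then $s\,\mathrm{Im}\,g(\zeta)\le-s\omega/8\Lambda=-s^{1/4}/8$.

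Otherwise, put $Y=\ln\Lambda$ and $n=\lceil\sqrt Y\rceil$. Either $T_n>1/2$ or $T_n<e^{-Y}$. By (9) and (10), this has probability at most $Ce^{-cY^{3/2}}$ once $N$ is large enough for the given $s$. Using the Cauchy–Schwarz inequality and $\langle e^{g^2}\rangle\le C$, we obtain for $N=\infty$

$$
|\langle e^{-isg}\rangle|\le C\exp[-c(\ln s)^{3/2}] .
$$

This decays faster than any power. So $F$ is infinitely differentiable, and each derivative is bounded.

The measures $F_k$ have locally bounded total variation, uniformly in $N$. Choose a subsequence along which all of them converge against continuous functions of compact support. The locally finite identity (5) and the uniform bound (13) pass to the limit. Each limiting $F_k$ is thus supported on $[k,\infty)$ and real-analytic on $(k,\infty)$. It has no atom at $k$, because $F$ and $F_0,\dots,F_{k-1}$ have none there.

Finally, (5) determines the $F_k$ successively on $(k,k+1)$, and hence on $(k,\infty)$. The choice of subsequence therefore does not matter.

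### 4.4. Size of the singular terms

Let $N$ be finite, $k\ge1$ and $g=k+\varepsilon$, with $0<\varepsilon=e^{-Y}<1$. The delta function in (4) then forces $-\varepsilon<\lambda_i<0$ for $i\in I$, and $T_j<\varepsilon$ for $j\in J$. As long as the $\lambda_i$ lie below all of $\lambda_J$, the function $Q$ is positive and decreasing in each $\lambda_i$, so there are no cancellations. By scaling in the variables $T_i-1$,

$$
\int_{(-1,0)^k}\delta\Big(k+u-\sum_{i\in I}T_i\Big)|\Delta(\lambda_I)|^\beta d\lambda_I
$$

lies between two positive multiples of $u^{d_k-1}$ for $0<u<1$.

For an upper bound let $k<N$, $0<z<1/2$ and $\varepsilon<z/2$. Use $Q(\lambda_I,\lambda_J)\le Q(\mu,\lambda_J)$, and average over $\mu\in(-z,-z/2)^k$ with weight $|\Delta(\mu)|^\beta$. Then (3) with $z'=1/2$ gives

$$
F_k(k+\varepsilon)\le C\,\mathrm{Prob}(T_{k+1}\le\varepsilon)^{1-2z}. \tag{17}
$$

For a lower bound restrict to $\sum_{j\in J}T_j\le\varepsilon/2$. Use $Q(\lambda_I,\lambda_J)\ge Q(\mu,\lambda_J)$ for $0<\mu_i<\min(\Lambda_0,\min\lambda_J)$, and integrate over these $\mu$ with the same weight. This gives

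$$
F_k(k+\varepsilon)\ge c\,\varepsilon^{d_k-1}\,\mathrm{Prob}\Big(\sum_{j>k}T_j\le\varepsilon/2,\ \lambda_k\le\Lambda_0\Big)>0. \tag{18}
$$

Now insert (10) and (11). For $N>Y/t+1$ we have

$$
\sum_{j=1}^N(Y-\rho_jt)_+^2=\frac{Y^3}{3\beta t}+O(Y^2),\qquad|h|^2=\frac{Y^3}{3\beta(1-\eta)\tau^3}+O(Y^2).
$$

The resulting bounds are continuous in $\varepsilon$ and independent of $N$, so they hold for the limiting analytic densities as well. Divide their logarithms by $Y^3$ and let $Y\to\infty$. Then let $z\to0$, $\eta\to0$ and $\tau\to t$. This proves (6) for $k\ge1$.

At fixed $N$, use the second bound of Lemma 2(c) and $|h|^2\le(N-k)(Y+C)^2/\tau^2$. This gives (7).

For $k=0$ and $N=\infty$, (10) and (11) give the limit (6) for $\mathrm{Prob}(g\le\varepsilon)$. To pass to the density, apply the Landau–Kolmogorov inequality to the distribution function on $(-\infty,\varepsilon]$. Since all derivatives of $F$ are bounded,

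$$
F(\varepsilon)\le C(n)\,\mathrm{Prob}(g\le\varepsilon)^{1-1/n}\qquad\text{for every }n\ge2 .
$$

In the other direction, work at finite $N$ and remove the delta function by integrating over $T_1$, with Jacobian $T_1^{-2}\ge1$. Restrict to $\sum_{j>1}T_j\le\varepsilon/4$, so that $T_1\ge3\varepsilon/4$. The JPD decreases as $\lambda_1$ increases towards $\lambda_2$. Averaging over the larger values of $\lambda_1$ up to $\varepsilon^{-2}$ gives

$$
F(\varepsilon)\ge\varepsilon^2\big[\mathrm{Prob}(g\le\varepsilon/4)-\mathrm{Prob}(T_1\le\varepsilon^2)\big].
$$

By (10) and (11) the second probability is negligible. This completes the proof of Theorem 2.

Near an integer $k$, the density $F$ is an analytic function plus $(-1)^{d_k}\Theta(g-k)F_k(g)$. The last term vanishes to the left of $k$. It does not vanish identically on any interval $(k,k+\varepsilon)$, by (18) and (11) for $k\ge1$, and by (11) for $k=0$. So $F$ is not analytic at $k$, which completes the proof of Theorem 1.

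### 4.5. Long wires

If $g>g_0$, then either $T_k\ge1/t$ or $r_\Lambda>g_0-k+1$ with $\Lambda=t$. The upper bound in (8) follows from (9) and (12), uniformly in $N$.

By Lemma 2(a) it is enough to prove the lower bound for $N=k$. In that case $\{g>g_0\}$ is a neighbourhood of the origin in the symmetric space. On a bounded set and for $t\ge1$, the heat kernel is comparable to a power of $t$ times $e^{-|\varrho|^2t}$, where $\varrho$ is the half-sum of the positive roots counted with multiplicity [18]. In the coordinates of (C.1) below, $\varrho=\frac12(\rho_1,\dots,\rho_k)$. This proves Theorem 3.

## 5. Conclusion

The step-function structure of the conductance distribution in chaotic cavities persists in DMPK wires, for all three invariant classes and even with infinitely many channels. The singular term at $g=k$ comes from configurations with $k$ channels almost fully open and all others almost closed. In a thick wire, closing the others to accuracy $\varepsilon$ means displacing of order $\ln(1/\varepsilon)$ eigenvalues, each at a cost of order $\ln^2(1/\varepsilon)$. This is the origin of the cubic exponent in (6).

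The thick wire therefore has no kink at any finite length, although the integers become exponentially sharp thresholds as $L/\xi\to\infty$. Our proofs use the DMPK equation throughout. They do not decide whether the feature seen at $g=1$ at the Anderson transition [7] is of the same kind.

## Appendix A. An exponential moment bound

Let $X_t$, $t>0$, be a non-explosive diffusion with generator $\mathcal G$, and let $f\ge0$ be smooth. Suppose that $\mathcal Ge^f\le(K_0-K_1f^{1+\alpha})e^f$, with $K_0,K_1,\alpha>0$. Then, whatever the initial condition,

$$
\langle e^{f(X_t)}\rangle\le2\exp\big[(2K_0/K_1)^{1/(1+\alpha)}+(K_1\alpha t/2)^{-1/\alpha}\big]. \tag{A.1}
$$

To see this, condition on $X_{t_0}$ for some $0<t_0<t$, and put

$$
\ell(t)=(2K_0/K_1)^{1/(1+\alpha)}+[K_1\alpha(t-t_0+\eta)/2]^{-1/\alpha},
$$

with $\eta>0$ so small that $\ell(t_0)\ge f(X_{t_0})$. Then $K_0-\ell'\le\frac12K_1\ell^{1+\alpha}$. Also $f^{1+\alpha}e^f\ge\ell^{1+\alpha}(e^f-e^\ell)$. Hence $Z=e^{f-\ell}$ satisfies

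$$
(\partial_t+\mathcal G)Z\le\tfrac12K_1\ell^{1+\alpha}(2-Z).
$$

So $(Z-2)\exp\big(\frac12K_1\int_{t_0}^t\ell^{1+\alpha}\big)$ is a local supermartingale. It starts negative and is bounded below on bounded time intervals. Thus $\langle Z_t\rangle\le2$, and letting $t_0\to0$ gives (A.1).

## Appendix B. Proof of Lemma 1

**The representation.** The generator of (1) is $\mathcal L=\mathcal L_1+\mathcal L_2$, where

$$
\mathcal L_n=|\Delta|^{-\beta}\sum_j\partial_j\,\lambda_j^n|\Delta|^\beta\,\partial_j .
$$

Regard the $\lambda_j$ as eigenvalues of an $N\times N$ Hermitian matrix $R$, with real, complex or quaternion entries for $\beta=1,2,4$. Let $\mathrm{Tr}$ denote the real part of the trace. For $A>0$ let $\mathcal Wf(A)$ be the average of $f(R)$ over the Wishart law proportional to $e^{-\mathrm{Tr}A^{-1}R}dR$ on $R>0$. The map $R\to\Gamma R\Gamma^\dagger$ sends this law to the one with parameter $\Gamma A\Gamma^\dagger$. So $\mathcal W$ commutes with all such congruences.

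Let $f$ be smooth, compactly supported and invariant under unitary conjugation. With $X$ running over an orthonormal basis of Hermitian matrices,

$$
\mathcal L_2f(R)=\sum_X\frac{d^2}{d\epsilon^2}f(e^{\epsilon X/2}Re^{\epsilon X/2})\Big|_{\epsilon=0}+\frac{d_N}N\,\frac d{d\epsilon}f(e^\epsilon R)\Big|_{\epsilon=0}. \tag{B.1}
$$

To check this, take $R$ diagonal. The diagonal $X$ give $\sum_j(\lambda_j\partial_j)^2$. For each pair $i<j$ there are $\beta$ off-diagonal $X$. Each preserves $\lambda_i\lambda_j$ and multiplies $\lambda_i+\lambda_j$ by $\cosh(\epsilon/\sqrt2)$, and so contributes

$$
\frac{\lambda_i+\lambda_j}{2(\lambda_i-\lambda_j)}(\lambda_i\partial_i-\lambda_j\partial_j).
$$

Adding these terms gives (B.1). Hence $\mathcal W\mathcal L_2f=\mathcal L_2\mathcal Wf$.

Next, $\mathcal L_1f$ is the Euclidean divergence of the field $R\nabla f$, which is tangent to the boundary of the cone $R>0$. Integrating by parts, $\mathcal W\mathcal L_1f(A)$ is the Wishart average of $\mathrm{Tr}(A^{-1}R\nabla f)$. Take the congruence $\Gamma=1+\epsilon A^{-1}/2$, for which $\Gamma A\Gamma^\dagger=A+\epsilon\mathbb 1+O(\epsilon^2)$. It shows that the same average equals $\partial_{\mathbb 1}\mathcal Wf$, the derivative in the direction of the identity matrix. Therefore

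$$
\mathcal W\mathcal Lf=(\mathcal L_2+\partial_{\mathbb 1})\mathcal Wf. \tag{B.2}
$$

Let $B_t$ be a standard Brownian motion in the Hermitian matrices, and solve the linear Stratonovich equation

$$
dA=\frac{dB\circ A+A\circ dB}{\sqrt2}+\Big(\mathbb 1+\frac{d_N}NA\Big)dt,\qquad A_0=0.
$$

The solution is a time integral of congruences of $\mathbb 1$, like the exponential functionals of [16]. Thus $A_t>0$ for $t>0$. By (B.1) its generator on invariant functions is $\mathcal L_2+\partial_{\mathbb 1}$.

Given $A_t$, draw $R$ from the Wishart law with parameter $A_t$. Both $\mathcal Wf$ and $\mathcal W\mathcal Lf$ are bounded, so (B.2) and Itô's formula give $\partial_t\langle f(R)\rangle=\langle\mathcal Lf(R)\rangle$. Moreover $R\to0$ in law as $t\to0$.

Every smooth, compactly supported radial function on the symmetric space arises from such an $f$. Indeed, by Schwarz's theorem [19] it is a smooth function of the power sums of the $x_j^2$, where $\lambda_j=\sinh^2(x_j/2)$, and $x_j^2$ is smooth in $\lambda_j$. The eigenvalue law of $R$ therefore lifts to a non-negative solution of the heat equation with mass 1. Such a solution dominates the heat flow of its value at any earlier time. It equals that flow, because both have mass 1. Letting the earlier time tend to 0, we see that the eigenvalue law of $R$ is $P$.

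Write $R=U\,\mathrm{diag}(\lambda)\,U^\dagger$ with $U$ unitary, and let $w$ be the diagonal of $U^\dagger A_t^{-1}U$. The Jacobian is proportional to $|\Delta|^\beta$, so the joint law of $(w,\lambda)$ has the form $e^{-w\cdot\lambda}|\Delta|^\beta m(dw)\,d\lambda$. This is (2).

Put $S=\sum_jw_j=\mathrm{Tr}A_t^{-1}$. Since $\Delta$ is translation invariant,

$$
\nu_z(E)=\big\langle e^{zS}\,\mathbf 1(\lambda-z\in E)\big\rangle. \tag{B.3}
$$

**The uniform bound.** In terms of the eigenvalues $u_j$ of $A_t^{-1}$, the generator is

$$
\mathcal G=\sum_ju_j^2(\partial_j^2-\partial_j)+\beta\sum_{i<j}u_iu_j\frac{\partial_i-\partial_j}{u_i-u_j}.
$$

For $0<z<1$ put $\eta=z(1-z)/4$ and

$$
f=\sum_j[zu_j+\eta\ln(1+u_j)],\quad v_j=\frac{u_j}{1+u_j},\quad M=\sum_jv_j,\quad D=M^2+\sum_ju_j^2 .
$$

We have $\partial_j^2f\le0$ and $\partial_jf\,(1-\partial_jf)\ge z(1-z-\eta)\ge3\eta$. Hence

$$
e^{-f}\mathcal Ge^f\le-3\eta\sum_ju_j^2-\beta\eta\sum_{i<j}v_iv_j\le-\frac\eta2D .
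$$

Also $f\le\sum_ju_j=M+\sum_ju_jv_j\le D^{1/2}+D^{3/4}$. So $\mathcal Ge^f\le(C-cf^{4/3})e^f$, and (A.1) gives $\langle e^{zS}\rangle\le C$ for each $z<1$.

Hölder's inequality in (B.3) now gives (3). Since $p$ is monotone and every $\nu_z$ is finite, $p$ is finite on $(-1,\infty)^N$.

## Appendix C. Proof of Lemma 2

Put $\lambda_j=\sinh^2(x_j/2)$, so that $e^{-x_j}\le T_j\le4e^{-x_j}$. The generator becomes

$$
\mathcal L=\sum_j(\partial_j^2+\coth x_j\,\partial_j)+\beta\sum_{i<j}\frac{\sinh x_j\,\partial_j-\sinh x_i\,\partial_i}{\cosh x_j-\cosh x_i}. \tag{C.1}
$$

The $x_j$ are driven by independent noises $\sqrt2\,dW_j$. Being the radial part of Brownian motion on the symmetric space, the process stays in $0<x_1<\dots<x_N$ at positive times. The supermartingale bounds below extend to the starting time 0 by Fatou's lemma.

**(a)** The drift of $x_i$ increases with every other $x_j$, and an additional outer particle adds a negative term to it. Run the $N$- and $(N+1)$-particle systems with the same noises, from interior points with the same first $N$ coordinates. The differences $x_j^{(N)}-x_j^{(N+1)}$ solve a linear differential equation with non-negative off-diagonal coefficients and non-negative source. They therefore remain non-negative. Letting the starting points tend to the origin proves (a).

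**(b)** For $\Lambda\ge1$ put

$$
f=\sum_j\ln(1+\Lambda T_j),\quad v_j=\frac{\Lambda T_j}{1+\Lambda T_j},\quad M=\sum_jv_j,\quad\ell=1+\ln(1+\Lambda).
$$

Then $f\le\ell M$. Direct calculation gives

$$
\mathcal Lf=-\Big(1+\frac1\Lambda\Big)\Big(\sum_jv_j^2+\beta\sum_{i<j}v_iv_j\Big)\le-\frac{M^2}2,\qquad|\nabla_xf|^2=\sum_j(1-T_j)v_j^2\le M.
$$

For $\theta>0$ it follows that

$$
e^{-\theta f}\mathcal Le^{\theta f}\le\theta^3-\frac{\theta M^2}4\le\theta^3-\frac{(\theta f)^2}{4\theta\ell^2}.
$$

By (A.1),

$$
\langle e^{\theta f}\rangle\le2\exp(3\theta^2\ell+8\theta\ell^2/t).
$$

Take $a=t_0/144$, $n\ge2/a$, $\Lambda=e^{2an}$ and $\theta=n/36$. Then $\ell\le3an$, while $T_n\ge e^{-an}$ implies $f\ge an^2$. Markov's inequality gives $\mathrm{Prob}(T_n\ge e^{-an})\le2e^{-an^3/144}$.

Let $n_*$ be the largest $n$ with $T_n\ge e^{-an}$, or 0 if there is none. Then $\mathrm{Prob}(n_*\ge n)\le Ce^{-cn^3}$ and $\sum_jT_j^\eta\le n_*+C$. This gives the moment bounds. If $n_*\le n$, then $r_\Lambda\le n/\Lambda+\sum_{j>n}e^{-aj}$. Taking $n=\lfloor\kappa\Lambda/2\rfloor$ gives the second bound in (9).

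**(c)** Let $Z_n=\sum_{j\le n}\ln(1+\lambda_j)$. Then

$$
\mathcal LZ_n=d_n-\beta\sum_{i\le n<j}\frac{\lambda_i}{\lambda_j-\lambda_i}\le d_n. \tag{C.2}
$$

The numbers $\gamma_j=\frac12(Y/t-\rho_j)_+$ are non-increasing. So $f=\sum_j\gamma_j\ln(1+\lambda_j)$ is a non-negative combination of the $Z_n$, and $\mathcal Lf\le\gamma\cdot\rho$. Also $|\nabla_xf|\le|\gamma|$. Therefore $\langle e^f\rangle\le\exp[t(|\gamma|^2+\gamma\cdot\rho)]$.

On the event in (10) we have $f\ge Y\sum_{j>k}\gamma_j$. Since $\gamma_j(t\rho_j-Y)=-2t\gamma_j^2$ and $\gamma_j\le Y/2t$, Markov's inequality gives (10).

For fixed $N$, the function $r=(1+|x|^2)^{1/2}$ satisfies $|\nabla r|\le1$ and $\mathcal Lr\le C_N$. Hence $\mathrm{Prob}(r\ge1+C_Nt+u)\le e^{-u^2/4t}$ for $u\ge0$. The event in (10) implies $r\ge Y\sqrt{N-k}$, which gives the second bound.

**(d)** Let $H=\sum_{j>k}e^{-\eta x_j}$. Each pair $i<j$ with $j>k$ contributes at most $-\beta\eta(1-\eta)e^{-\eta x_j}$ to $\mathcal LH$. For $i>k$ this is Cauchy's mean value theorem for the functions $e^{-\eta x}\sinh x$ and $\cosh x$. For $i\le k$ it follows from $\sinh x_j\ge\cosh x_j-\cosh x_i$. Including the one-particle terms, we get

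$$
\mathcal LH\le-\eta(1-\eta)\sum_{j>k}\rho_je^{-\eta x_j}.
$$

Add the constant drift $h$ during the time interval $[t-\tau,t]$. Then

$$
(\mathcal L+h\cdot\nabla)H\le-\frac{\eta(Y+C)}{\tau}H .
$$

The mean of $H$ at time $t-\tau$ is bounded, by (b). Also $\sum_{j>k}T_j\le4H^{1/\eta}$. Finally, (C.2) with $n=k$ is unaffected by the added drift. So, for $C$ large enough, each of the following events at time $t$ has probability at least $7/8$ under the new law:

$$
\sum_{j>k}T_j\le\tfrac12e^{-Y},\qquad Z_k\le8d_kt,\qquad h\cdot\widetilde W\le3|h|\sqrt\tau .
$$

Here $\widetilde W$ is the increment over $[t-\tau,t]$ of the Brownian motion driving the new process. By Girsanov's theorem, the original law has density $\exp(-h\cdot\widetilde W/\sqrt2-\tau|h|^2/4)$ with respect to the new one. This proves (11) with $\Lambda_0=e^{8d_kt}$.

**(e)** Now let $\gamma_r=\rho_r/2$ for $r\le k$, let $\eta=1/\rho_k$, and put

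$$
H=\sum_{j_1<\dots<j_k}\exp\Big(-\eta\sum_{r=1}^k\gamma_rx_{j_r}\Big).
$$

We estimate the first-order part of (C.1) applied to $H$.

In a given term, the particle of rank $r$ contributes at most $-\eta\gamma_r$ times that term through the one-particle drift. A pair with ranks $r<r'$ in the term contributes at most $-\eta\beta\gamma_{r'}$ times the term. This holds because $\gamma_r\le\gamma_{r'}$ and $\sinh x_j-\sinh x_i\ge\cosh x_j-\cosh x_i$ for $x_j>x_i$. These contributions total at most $-2\eta|\gamma|^2H$.

It remains to treat, for a pair $i<j$, the terms containing exactly one of $i,j$. Fix the other $k-1$ particles, and let $\phi(x)$ be the value of the term when the remaining particle is at $x$. Then $-\phi'(x)\sinh x=\eta\gamma(x)\phi(x)\sinh x$, where $\gamma(x)$ is the coefficient belonging to the rank of $x$. The function $\gamma(x)$ is non-decreasing, and so is $\phi(x)\sinh x$, because $\eta\gamma(x)<1$. Hence the combined contribution

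$$
\beta\,\frac{\phi'(x_j)\sinh x_j-\phi'(x_i)\sinh x_i}{\cosh x_j-\cosh x_i}
$$

is at most zero.

Finally, $\sum_j\partial_j^2H=\eta^2|\gamma|^2H$ and $|\nabla H|\le\eta|\gamma|H$. Since $\eta\le1$,

$$
\mathcal LH^{1/\eta}\le[-2+\eta+(1-\eta)]\,|\gamma|^2H^{1/\eta}=-|\gamma|^2H^{1/\eta}.
$$

We have $H\le(\sum_jT_j^{\eta/2})^k$, so the mean of $H^{1/\eta}$ at time 1 is bounded, by (b). Thus $\langle H^{1/\eta}\rangle\le Ce^{-|\gamma|^2t}$ for $t\ge1$. If $T_k\ge1/t$, then $H^{1/\eta}\ge(4t)^{-d_k/2}$. Markov's inequality gives (12).
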